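\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\0}{{\bm{0}}}
\newcommand{\vc}{{\bm{c}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\vW}{{\bm{W}}}
\newcommand{\valph}{{\bm{\alpha}}}
\newcommand{\vDel}{{\bm{\Delta}}}
\newcommand{\bE}{{\mathbb{E}}}
\newcommand{\bR}{{\mathbb{R}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\rloss}{r_{\text{loss}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

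\title{A Short Convergence Proof for\\ Sign-Constrained Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior knowledge about a linear predictor often takes the form of known signs for its coefficients. Kato, Kobayashi and Sano showed that Pegasos and SDCA keep their convergence rates when such signs are enforced. We give a short, self-contained proof of both of their theorems, with no loss in any constant. For SDCA, we use the fact that each update draws a supporting line of one loss function. This bounds the progress of the update from below, and the Lipschitz and smooth cases then follow from the arithmetic--geometric mean inequality and the Cauchy--Schwarz inequality, respectively. A single integral gives both iteration bounds. The proof needs no trial step, no curvature of conjugate functions and no strong duality. The same recursion covers Pegasos.
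\end{abstract}

\section{Introduction}
Many linear predictors are trained by solving
\begin{equation}\label{eq:primal}
  \min_{\vw\in\cS}P(\vw),\qquad
  P(\vw):=\frac{\lambda}{2}\norm{\vw}^{2}
  +\frac{1}{n}\sum_{i=1}^{n}\phi_{i}(\ip{\x_{i}}{\vw}),
\end{equation}
where $\x_{1},\dots,\x_{n}\in\bR^{d}$ are the examples and $\phi_{1},\dots,\phi_{n}:\bR\to\bR$ are their losses. \citet{KKS17} studied the case where $\cS$ prescribes the signs of some entries of $\vw$. They modified Pegasos \citep{Pegasos} and SDCA \citep{SZ13} by setting wrongly signed entries to zero, and named the results SC-Pega and SC-SDCA. Their main result, stated as one theorem per algorithm, is that the convergence rates survive this change.

Their proof for SC-Pega computes a projection by Lagrange multipliers, bounds the norm of the optimum by strong duality, and invokes the regret bound of \citet{HAK07}. The later analysis of \citet{Tajima21} uses the same projection formula with a larger ball. The proof for SC-SDCA differentiates the conjugate of the constrained regularizer and leaves the rest to the theory of Prox-SDCA \citep{SZ12,SZ16}. That theory compares each update with a trial step toward a subgradient. It estimates the trial step through the smoothness of the conjugate regularizer and the strong convexity of the conjugate losses. For Lipschitz losses, it then controls the dual error by a geometric phase followed by an induction. The most compact account we know, by \citet{FL26}, treats smooth losses without constraints and also uses the trial step.

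We examine the update that is actually made. The algorithm stores a line below each loss, and an update replaces one line by a line that touches the loss at some point. If the update makes little progress, then the old line was already close to the loss at that point, and the point is near the current prediction. The old line is therefore close to the loss at the current prediction too. On averaging over the examples, this says that the current predictor is nearly optimal.

Several ingredients are known. Lower models serve in place of duality in MISO-Prox \citep{LMH15}. \citet{SAGA} described the exact SDCA update as a primal proximal step, which is the touching property. \citet{FL26} also record this property, but do not use it to prove the rate. Our telescoping sum is that of \citet{HAK07}; see also \citet{LSB12}. Counting iterations by integrating the reciprocal of the progress is a device of \citet{KUW88}, also known as variable drift \citep{Lengler}. The recursion we reach for SC-SDCA is the one given by the key lemma of \citet{SZ12}. What changes is how it is derived and solved.

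The simplifications are the following.
\begin{itemize}
\item For SC-SDCA, one completed square replaces the trial step and the calculus of conjugates. Conjugates enter only through their definition.
\item One estimate of the dual error covers smooth and Lipschitz losses, with no division into phases.
\item For SC-Pega, both duality computations are replaced by the quadratic growth of a strongly convex function away from its minimizer.
\item All the bounds on averaged iterates come from one telescoping sum.
\end{itemize}

\section{Problem Setting}
Given $\vc\in\{0,\pm1\}^{d}$, let
\[
  \cS:=\{\vw\in\bR^{d}\mid c_{j}w_{j}\ge0\text{ for }j=1,\dots,d\}.
\]
We write $\Pi_{\cC}$ for the Euclidean projection onto a closed convex set $\cC$. The \emph{sign correction} $\Pi_{\cS}$ replaces $w_{j}$ by zero whenever $c_{j}w_{j}<0$. The hypotheses are those of \citet{KKS17}.
\begin{oframed}
\begin{assumption}\label{as:main}
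(a) Every $\phi_{i}$ is convex. (b) $\frac1n\sum_{i}\phi_{i}(0)\le\rloss$. (c) $\sum_{i}\phi_{i}(z_{i})\ge0$ for all $z_{1},\dots,z_{n}\in\bR$. (d) $\norm{\x_{i}}\le R$ for every $i$.
\end{assumption}
\end{oframed}
A loss is \emph{$(1/\gamma)$-smooth} if it has a $(1/\gamma)$-Lipschitz derivative. The \emph{hinge loss} is $\phi_{i}(z)=\max(0,1-y_{i}z)$ with $y_{i}\in\{\pm1\}$, and has Lipschitz constant $L=1$. The constants $\lambda,\rloss,R,L,\gamma,\epsilon$ are positive, and $\vw_{\star}$ is the solution of \eqref{eq:primal}. All random draws are independent.

\section{Sign-Constrained Pegasos}
An iteration of SC-Pega draws a mini-batch $\cA_{t}$ of size $k$ and takes a subgradient step on
\[
  P_{t}(\vw):=\frac{\lambda}{2}\norm{\vw}^{2}
  +\frac1k\sum_{i\in\cA_{t}}\phi_{i}(\ip{\x_{i}}{\vw}).
\]
It then corrects the signs and shrinks the result into the ball $\cB:=\{\vw\mid\lambda\norm{\vw}^{2}\le\rloss\}$. Algorithm~\ref{alg:pega} uses the gradient step defined in the text of \citet{KKS17}; their pseudocode omits the factor $1/k$ and shifts one index.

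\begin{algorithm}[ht]
\caption{SC-Pega}\label{alg:pega}
\begin{algorithmic}[1]
\STATE $\vw_{1}:=\0$;
\FOR{$t:=1,\dots,T$}
\STATE Draw a uniform $k$-element subset $\cA_{t}$ of $\{1,\dots,n\}$ and take $\vg_{t}\in\partial P_{t}(\vw_{t})$;
\STATE $\vw_{t+1}:=\Pi_{\cB}\bigl(\Pi_{\cS}(\vw_{t}-\vg_{t}/(\lambda t))\bigr)$;
\ENDFOR
\STATE \textbf{return} $\tilde{\vw}:=\frac1T\sum_{t=1}^{T}\vw_{t}$.
\end{algorithmic}
\end{algorithm}

\begin{oframed}
\begin{theorem}\label{thm:pega}
Under Assumption~\ref{as:main}, with $L$-Lipschitz losses, the output of Algorithm~\ref{alg:pega} satisfies
\[
  \bE[P(\tilde{\vw})]-P(\vw_{\star})\le
  \left(\sqrt{\rloss\lambda}+LR\right)^{2}\frac{1+\log T}{2\lambda T}.
\]
\end{theorem}
\end{oframed}
The proof is in Subsection~\ref{ss:pega}. Theorem~1 of \citet{KKS17} states twice this bound, although their argument also gives the form above.

\section{Sign-Constrained SDCA}
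SC-SDCA keeps a dual variable $\alpha_{i}$ for each example and changes one of them per iteration. Its update is defined through the conjugate $\phi_{i}^{*}(a):=\sup_{z}(az-\phi_{i}(z))$, as shown in Algorithm~\ref{alg:sdca}. Here $0\le T_{0}<T$ are integers.

\begin{algorithm}[ht]
\caption{SC-SDCA}\label{alg:sdca}
\begin{algorithmic}[1]
\STATE $\valph^{(0)}:=\0$; $\bar{\vw}_{0}:=\0$; $\vw_{0}:=\0$;
\FOR{$t:=0,\dots,T-1$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$;
\STATE Let $\Delta\in\bR$ maximize
  $-\frac{\lambda}{2}\norm{\vw_{t}+\frac{\Delta}{\lambda n}\x_{i}}^{2}
  -\frac1n\phi_{i}^{*}(-\alpha_{i}^{(t)}-\Delta)$;
\STATE Obtain $\valph^{(t+1)}$ by adding $\Delta$ to entry $i$ of $\valph^{(t)}$;
\STATE $\bar{\vw}_{t+1}:=\bar{\vw}_{t}+\frac{\Delta}{\lambda n}\x_{i}$;\quad
  $\vw_{t+1}:=\Pi_{\cS}(\bar{\vw}_{t+1})$;
\ENDFOR
\STATE \textbf{return} $\tilde{\vw}:=\frac{1}{T-T_{0}}\sum_{t=T_{0}}^{T-1}\vw_{t}$.
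\end{algorithmic}
\end{algorithm}

\begin{oframed}
\begin{theorem}\label{thm:sdca}
Under Assumption~\ref{as:main}, the output of Algorithm~\ref{alg:sdca} satisfies $\bE[P(\tilde{\vw})]-P(\vw_{\star})\le\epsilon$ in each of the following cases.
\begin{itemize}
\item The losses are $L$-Lipschitz and
\begin{equation}\label{eq:lip}
  T_{0}\ge\frac{4G}{\lambda\epsilon}
  +\max\left\{0,\left\lceil n\log\frac{2\lambda n\rloss}{G}\right\rceil\right\},
  \qquad
  T-T_{0}\ge\max\left\{n,\frac{G}{\lambda\epsilon}\right\},
\end{equation}
where $G:=4R^{2}L^{2}$ in general and $G:=R^{2}L^{2}$ for hinge losses.
\item The losses are $(1/\gamma)$-smooth and
\begin{equation}\label{eq:smooth}
  T_{0}\ge\left(n+\frac{R^{2}}{\lambda\gamma}\right)
  \log\left(\left(n+\frac{R^{2}}{\lambda\gamma}\right)
  \frac{\rloss}{(T-T_{0})\epsilon}\right).
\end{equation}
\end{itemize}
\end{theorem}
\end{oframed}
This is Theorem~2 of \citet{KKS17}. Subsection~\ref{ss:sdca} proves it, and the central estimate is \eqref{eq:gain}. That paper also offers a closed-form substitute for step~4 when the losses are smooth. Subsection~\ref{ss:closed} covers the substitute by the usual argument; the proofs of the two theorems do not depend on that subsection.

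\section{Multiclass Classification}
With $J$ classes, the parameter is a matrix $\vW\in\bR^{d\times J}$, and each loss is a function of $\vW^{\top}\x_{i}\in\bR^{J}$. Use the Frobenius norm for matrices and the Euclidean norm on $\bR^{J}$. In both algorithms, replace $\ip{\x_{i}}{\vw}$ by $\vW^{\top}\x_{i}$ and $\Delta\x_{i}$ by $\x_{i}\vDel^{\top}$, where $\vDel\in\bR^{J}$. Since $\norm{\vW^{\top}\x_{i}}\le R\norm{\vW}_{\text{F}}$, the proofs apply with affine functions in place of lines. Both theorems therefore hold with the same constants, taking $G=4R^{2}L^{2}$.

\section{Conclusions}
The guarantees for SC-Pega and SC-SDCA follow from one scalar recursion. For SC-Pega it comes from expanding a squared distance, and for SC-SDCA from the supporting line drawn by the update. The proofs use only that $\cS$ is closed, convex and contains the origin, so they apply to any such constraint set.

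\appendix
\section{Proofs and Derivations}
For either algorithm, let $p_{t}:=\bE[P(\vw_{t})]-P(\vw_{\star})$. We shall find numbers $e_{t}\ge0$ and $K\ge0$ such that
\begin{equation}\label{eq:rec}
  p_{t}+e_{t}\le m\,(e_{t}-e_{t+1})+\frac{K}{m}.
\end{equation}
For SC-Pega this holds with $m=t$. For SC-SDCA it holds for every real $m$ above a fixed threshold.

\subsection{Proof of Theorem~\ref{thm:pega}}\label{ss:pega}
Two standard facts serve both theorems. They are proved in Subsection~\ref{ss:facts}.
\begin{oframed}
\begin{lemma}\label{lem:growth}
Suppose that $f-\frac{\lambda}{2}\norm{\cdot}^{2}$ is convex and that $\vw$ minimizes $f$ on a convex set $\cC$. Then $f(\vu)\ge f(\vw)+\frac{\lambda}{2}\norm{\vu-\vw}^{2}$ for all $\vu\in\cC$.
\end{lemma}
\begin{lemma}\label{lem:avg}
Let $\mu\ge0$. Suppose that \eqref{eq:rec} holds with $t=\tau+j-1$ and $m=\mu+j$ for $j=1,\dots,N$. Then the mean $\tilde{\vw}$ of $\vw_{\tau},\dots,\vw_{\tau+N-1}$ satisfies
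\[
  \bE[P(\tilde{\vw})]-P(\vw_{\star})\le
  \frac{\mu e_{\tau}}{N}+\frac{K}{N}\sum_{j=1}^{N}\frac{1}{\mu+j}.
\]
\end{lemma}
\end{oframed}
Lemma~\ref{lem:growth} and Assumption~\ref{as:main} give
\[
  \rloss\ge P(\0)\ge P(\vw_{\star})+\frac{\lambda}{2}\norm{\vw_{\star}}^{2}
  \ge\lambda\norm{\vw_{\star}}^{2}.
\]
Thus $\vw_{\star}$ lies in both $\cS$ and $\cB$, and neither projection increases the distance to it (apply Lemma~\ref{lem:growth} to a squared distance). Hence
\[
  \frac{\lambda}{2}\norm{\vw_{t+1}-\vw_{\star}}^{2}
  \le\frac{\lambda}{2}\norm{\vw_{t}-\vw_{\star}}^{2}
  -\frac1t\ip{\vg_{t}}{\vw_{t}-\vw_{\star}}
  +\frac{\norm{\vg_{t}}^{2}}{2\lambda t^{2}}.
\]
Put $e_{t}:=\frac{\lambda}{2}\bE\norm{\vw_{t}-\vw_{\star}}^{2}$ and $K:=(\sqrt{\rloss\lambda}+LR)^{2}/(2\lambda)$. The last term is at most $K/t^{2}$, because $\norm{\vg_{t}}\le\lambda\norm{\vw_{t}}+LR$ and $\vw_{t}\in\cB$. Strong convexity of $P_{t}$ gives
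\[
  \ip{\vg_{t}}{\vw_{t}-\vw_{\star}}\ge
  P_{t}(\vw_{t})-P_{t}(\vw_{\star})+\frac{\lambda}{2}\norm{\vw_{t}-\vw_{\star}}^{2}.
\]
The right side has expectation $p_{t}+e_{t}$, since $\cA_{t}$ is independent of $\vw_{t}$. This proves \eqref{eq:rec} with $m=t$. Lemma~\ref{lem:avg} with $\tau=1$, $\mu=0$ and $N=T$ gives the bound $K(1+\log T)/T$. \qed

\subsection{Proofs of Lemmas~\ref{lem:growth} and~\ref{lem:avg}}\label{ss:facts}
For Lemma~\ref{lem:growth}, every $\theta\in(0,1)$ satisfies
\[
  0\le\frac{f(\vw+\theta(\vu-\vw))-f(\vw)}{\theta}
  \le f(\vu)-f(\vw)-\frac{\lambda}{2}(1-\theta)\norm{\vu-\vw}^{2}.
\]
Let $\theta\to0$. For Lemma~\ref{lem:avg}, write \eqref{eq:rec} as $p_{t}\le(m-1)e_{t}-me_{t+1}+K/m$ and sum over $j$. The terms involving $e$ telescope to $\mu e_{\tau}-(\mu+N)e_{\tau+N}\le\mu e_{\tau}$. Divide by $N$ and use the convexity of $P$. \qed

\subsection{Proof of Theorem~\ref{thm:sdca}}\label{ss:sdca}
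By the definition of the conjugate,
\[
  \ell_{i,t}(z):=-\alpha_{i}^{(t)}z-\phi_{i}^{*}(-\alpha_{i}^{(t)})
\]
is the highest line of slope $-\alpha_{i}^{(t)}$ below $\phi_{i}$. The initial lines are the constants $\inf\phi_{i}$. By Assumption~\ref{as:main}(c), these are finite and have a nonnegative sum. Step~4 keeps the lines finite. Define the lower model
\[
  M_{t}(\vu):=\frac{\lambda}{2}\norm{\vu}^{2}
  +\frac1n\sum_{i=1}^{n}\ell_{i,t}(\ip{\x_{i}}{\vu})\le P(\vu).
\]
Since $\bar{\vw}_{t}=\frac{1}{\lambda n}\sum_{i}\alpha_{i}^{(t)}\x_{i}$, the model equals $\frac{\lambda}{2}\norm{\vu-\bar{\vw}_{t}}^{2}$ plus a constant. So $\vw_{t}$ minimizes $M_{t}$ on $\cS$, and
\[
  e_{t}:=P(\vw_{\star})-\bE[M_{t}(\vw_{t})]\ge0,
  \qquad e_{0}\le P(\vw_{\star})\le P(\0)\le\rloss.
\]
Set
\[
  (\kappa,K):=
  \begin{cases}
    \bigl(n,\ G/(2\lambda)\bigr)&\text{in the Lipschitz case},\\
    \bigl(n+R^{2}/(\lambda\gamma),\ 0\bigr)&\text{in the smooth case}.
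  \end{cases}
\]
The next two lemmas are proved in Subsections~\ref{ss:step} and~\ref{ss:drift}.
\begin{oframed}
\begin{lemma}\label{lem:step}
Let $i$ be drawn at iteration $t$. Put $h:=\phi_{i}-\ell_{i,t}\ge0$, $z:=\ip{\x_{i}}{\vw_{t}}$ and $\delta:=M_{t+1}(\vw_{t+1})-M_{t}(\vw_{t})$. Then $\delta\ge0$, and $h(z)\le m\delta+K/m$ for all $m\ge\kappa$.
\end{lemma}
\begin{lemma}\label{lem:drift}
Suppose that $\rloss\ge e_{0}\ge\dots\ge e_{\tau}>0$, and that $e_{t}\le m(e_{t}-e_{t+1})+K/m$ for all $t<\tau$ and $m\ge\kappa$. Then
\[
  \tau\le\kappa\log\frac{\rloss}{e_{\tau}}+\frac{4K}{e_{\tau}}.
\]
\end{lemma}
\end{oframed}
The mean of $h(z)$ over $i$ is $P(\vw_{t})-M_{t}(\vw_{t})$, which has expectation $p_{t}+e_{t}$. Lemma~\ref{lem:step} therefore shows that $e_{t}$ is nonincreasing and that \eqref{eq:rec} holds for all $m\ge\kappa$. Write $e:=e_{T_{0}}$ and $N:=T-T_{0}$. As $p_{t}\ge0$, Lemma~\ref{lem:drift} applies with $\tau=T_{0}$, unless $e=0$. In that event the upper bounds on $e$ below are trivial.

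\paragraph{Smooth losses.}
Lemma~\ref{lem:drift} and \eqref{eq:smooth} give $e\le N\epsilon/\kappa$. Lemma~\ref{lem:avg} with $\tau=T_{0}$ and $\mu=\kappa$ bounds the expected error by $\kappa e/N\le\epsilon$.

\paragraph{Lipschitz losses.}
Condition \eqref{eq:lip} implies $T_{0}\ge8K/\epsilon+n\log(n\rloss/K)$. By Lemma~\ref{lem:drift} and $\log x\le x$,
\[
  \frac{8K}{\epsilon}\le n\log\frac{K}{ne}+\frac{4K}{e}\le\frac{5K}{e},
\]
so $e\le5\epsilon/8$. Condition \eqref{eq:lip} also gives $N\ge\kappa$ and $K/N\le\epsilon/2$. Lemma~\ref{lem:avg} with $\tau=T_{0}$ and $\mu=N$ bounds the expected error by
\[
  e+\frac{K}{N}\sum_{j=1}^{N}\frac{1}{N+j}
  \le\left(\frac58+\frac{\log2}{2}\right)\epsilon<\epsilon.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{ss:step}
Write $\ell:=\ell_{i,t}$ and $\ell_{+}:=\ell_{i,t+1}$, and put
\[
  \vv:=\vw_{t}+\frac{\Delta}{\lambda n}\x_{i},\qquad
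  z_{+}:=\ip{\x_{i}}{\vv},\qquad
  \rho:=\norm{\vv-\vw_{t}}.
\]
Then $|z-z_{+}|\le R\rho$. The point $\vv$ need not lie in $\cS$.

The objective in step~4 is concave, and its quadratic term has derivative $-z_{+}/n$ at the maximizer. The first-order condition therefore says that $\alpha_{i}^{(t+1)}$ maximizes $a\mapsto-az_{+}-\phi_{i}^{*}(-a)$. In other words, no line below $\phi_{i}$ is higher than $\ell_{+}$ at $z_{+}$. A finite convex function has a supporting line at every point, so
\begin{equation}\label{eq:touch}
  \ell_{+}(z_{+})=\phi_{i}(z_{+}).
\end{equation}

Only one line of the model changes. Applying Lemma~\ref{lem:growth} to $M_{t}$ gives, for $\vu\in\cS$,
\begin{equation}\label{eq:model}
  M_{t+1}(\vu)-M_{t}(\vw_{t})\ge
  \frac{\lambda}{2}\norm{\vu-\vw_{t}}^{2}
  +\frac1n(\ell_{+}-\ell)(\ip{\x_{i}}{\vu}).
\end{equation}
The line $\ell_{+}-\ell$ has slope $-\Delta$, so the right side is minimized over $\bR^{d}$ at $\vv$. Taking $\vu=\vw_{t+1}$ and using \eqref{eq:touch}, we obtain
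\begin{equation}\label{eq:gain}
  \boxed{\ \delta\ge\frac{h(z_{+})}{n}+\frac{\lambda\rho^{2}}{2}\ge0.\ }
\end{equation}
It remains to pass from $h(z_{+})$ to $h(z)$.

\paragraph{Lipschitz losses.}
A line below an $L$-Lipschitz function has slope in $[-L,L]$, so $h$ is $2L$-Lipschitz. For the hinge loss, the slopes of $\phi_{i}$ and of any line below it lie between $0$ and $-y_{i}$, so $h$ is $1$-Lipschitz. In both cases, for $m\ge n$,
\[
  h(z)\le h(z_{+})+\sqrt{G}\,\rho
  \le h(z_{+})+\frac{m\lambda\rho^{2}}{2}+\frac{G}{2\lambda m}
  \le m\delta+\frac{K}{m}.
\]

\paragraph{Smooth losses.}
For every real $b$, we have $0\le h(z_{+}+b)\le h(z_{+})+h'(z_{+})b+b^{2}/(2\gamma)$. The discriminant of this quadratic is thus nonpositive: $h'(z_{+})^{2}\le2h(z_{+})/\gamma$. This is the classical self-bounding property \citep[see][]{SST10}. Taking $b=z-z_{+}$ and applying Cauchy--Schwarz gives
\[
  h(z)\le\left(\sqrt{h(z_{+})}+\frac{R\rho}{\sqrt{2\gamma}}\right)^{2}
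  \le\left(n+\frac{R^{2}}{\lambda\gamma}\right)
  \left(\frac{h(z_{+})}{n}+\frac{\lambda\rho^{2}}{2}\right)
  \le\kappa\delta,
\]
which is at most $m\delta$ for $m\ge\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{ss:drift}
Fix $t<\tau$. Put $x:=K/e_{t}$ and choose $m:=\kappa+2x$. The hypothesis gives
\[
  \frac{e_{t}-e_{t+1}}{e_{t}}\ge\frac{m-x}{m^{2}}
  =\frac{\kappa+x}{(\kappa+2x)^{2}}\ge\frac{1}{\kappa+4x},
\]
because $(\kappa+x)(\kappa+4x)=(\kappa+2x)^{2}+\kappa x$. Consequently,
\[
  1\le(e_{t}-e_{t+1})\left(\frac{\kappa}{e_{t}}+\frac{4K}{e_{t}^{2}}\right)
  \le\int_{e_{t+1}}^{e_{t}}\left(\frac{\kappa}{u}+\frac{4K}{u^{2}}\right)du.
\]
Sum over $t<\tau$ and use $e_{0}\le\rloss$. \qed

\subsection{Derivation for the Closed-Form Update}\label{ss:closed}
For smooth losses, \citet{KKS17} allow step~4 to be replaced by $\Delta:=sq$. In the notation above, $q:=-\phi_{i}'(z)-\alpha_{i}^{(t)}$, and their $s$ is the maximizer over $[0,1]$ of
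\[
  B(s):=\frac{s}{n}h(z)+\frac{sq^{2}}{2n}\left(\gamma(1-s)-\frac{sR^{2}}{\lambda n}\right).
\]
This update is itself a trial step, so we follow \citet{SZ12}. The conjugate of a convex $(1/\gamma)$-smooth function is $\gamma$-strongly convex, which gives $(\ell_{+}-\ell)(z)\ge sh(z)+\gamma s(1-s)q^{2}/2$. Inequality \eqref{eq:model} does not use the optimality of $\Delta$. Minimizing its right side yields
\[
  \delta\ge\frac{(\ell_{+}-\ell)(z)}{n}-\frac{\lambda\rho^{2}}{2}
  \ge B(s)\ge B(n/\kappa)=\frac{h(z)}{\kappa}.
\]
So Lemma~\ref{lem:step}, and with it the smooth case of Theorem~\ref{thm:sdca}, holds for this update as well. \qed

\end{document}
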